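\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\norm}[1]{\|#1\|}

\title{Over-Parameterization Does Not Suffice for Learning\\ a Single Neuron with Gradient Descent}
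\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single ReLU neuron can be learned in polynomial time under every bounded input distribution, but gradient descent on one neuron is known to need distributional assumptions. We show that over-parameterization does not remove this need. For each of the common Gaussian initializations (LeCun, He, Xavier and mean-field) and any polynomial amount of over-parameterization, there is a distribution on which gradient descent on both layers of a two-layer ReLU network, run for any polynomial number of steps, removes at most a tenth of the loss of the zero predictor. The labels are noiseless, and the parameters of the learning problem are bounded by a fixed polynomial in the dimension, independent of the width and the running time. For the Xavier and mean-field initializations, the failure is permanent, extends to stochastic gradient descent, and persists up to exponential width.
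\end{abstract}

\section{Introduction}

Over-parameterization is the most common explanation for the success of gradient methods on neural networks. A network that is just large enough to express the target can get stuck, and a much wider one often does not. A basic question is whether this effect is strong enough to give an efficient learning algorithm without assumptions on the inputs.

We study this question for the simplest nonlinear target, a single ReLU neuron $\bx\mapsto[\bv^\top\bx]_+$ on $\reals^d$, where $[z]_+=\max\{0,z\}$. The learner is a two-layer network of width $m$ with parameters $\theta=(a_j,\bw_j)_{j=1}^m$. It is initialized at random, and both layers are trained on the objective
\begin{equation}\label{eq:obj}
F(\theta):=\E_{\bx\sim\Dcal}\left[\frac12\left(f_\theta(\bx)-[\bv^\top\bx]_+\right)^2\right],
\qquad f_\theta(\bx):=\sum_{j=1}^m a_j[\bw_j^\top\bx]_+~.
\end{equation}

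The learning problem itself is easy: the GLM-tron algorithm \cite{KKKS} solves it in polynomial time for every $\Dcal$ on the unit ball. In contrast, Yehudai and Shamir \cite[Thm.~3.1]{YS20} showed that gradient methods fail for some $\Dcal$ when the learner is also a single neuron. Their example consists of $d$ orthogonal inputs, many of which do not activate the neuron at initialization. This obstacle disappears at width $O(\log d)$, since every input then activates some neuron. So one may hope that a polynomially wide network learns a single neuron under every distribution. We show that this is false:

\begin{itemize}
\item In Sec.~\ref{sec:main} we state our main result. Under the common initializations, no polynomial width and no polynomial number of steps suffice for gradient descent to learn a single neuron under every distribution. We also observe that a different use of the gradients of $F$ does succeed. Hence the result cannot come from a statistical query bound or a hardness assumption, and the proof has to follow the actual trajectory.
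\item In Sec.~\ref{sec:large} we treat large initializations, such as He's. We construct a distribution on which randomly oriented neurons cannot tell the target from a linear function. We then prove that \emph{no} neuron leaves this state, even when the training time is an arbitrary polynomial in the width.
\item In Sec.~\ref{sec:small} we treat small initializations, which cover the Xavier and mean-field schemes. Here all neurons move far from their starting points. We show that they can all become inactive, forever, on an input that carries almost all of the loss, unless the width is exponential in $d$.
\end{itemize}
Our results do not cover every choice of initialization scale and algorithm. The remaining cases are listed in Sec.~\ref{sec:open}.

\subsection{Related Work}

Single neurons are learnable without distributional assumptions by the Isotron and GLM-tron algorithms \cite{KS09,KKKS}, which do not follow the gradient of the squared loss. For gradient methods on one ReLU neuron, \cite{YS20,FCG20,VYS21} prove convergence when the distribution is sufficiently spread, and \cite{YS20,VYS21,WZC23} give examples of failure. See \cite{Young26} for recent work on smooth activations and product distributions.

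For wide learners and a single target neuron, convergence is known for Gaussian inputs \cite{XD23} and for inputs that are correlated with the target \cite{CEL23}. Orthogonal inputs are analyzed in \cite{BPF22}. Mean-field theory gives global optimality results for general distributions \cite{CB18}, but without polynomial bounds on the width and the time.

Most lower bounds for wide networks show that gradients carry almost no information on the target (e.g., \cite{Shamir18}), which is not true here. Others show that random features cannot approximate a single neuron \cite{YS19,KMS20}. These apply to a trained network only while it stays close to its linearization. When the loss does not decrease, the usual estimates guarantee this only up to a time that is a fixed polynomial in the width.

Two works are closest to ours in technique. Holzm\"uller and Steinwart \cite{HS22} showed that on certain one-dimensional data, a He-initialized network ends up performing linear regression. There the biases start at zero, so all kinks start outside the data and stay there. In Sec.~\ref{sec:large} the network also behaves as if the target were linear. However, our initialization is rotationally invariant, and an inverse polynomial fraction of the kinks pass through the data. Controlling these neurons is the main difficulty. Boursier and Flammarion \cite{BF24}, building on the alignment phenomenon of \cite{MBG18}, showed that with a small initialization, arbitrarily wide networks can converge to a spurious stationary point on a data set that two neurons can fit. Sec.~\ref{sec:small} uses the same phenomenon, for a target that is one neuron, with i.i.d.\ Gaussian weights, polynomial scales and stochastic gradients. We are not aware of an earlier super-polynomial lower bound for learning one ReLU neuron by training both layers from these initializations.

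Finally, our construction in Sec.~\ref{sec:large} uses the observation of Minsky and Papert \cite{MP69} that an intersection of two halfspaces is not the sign of a polynomial. Hiding a signal by matching moments is a standard idea in statistical query lower bounds \cite{DKS17,DF20}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors are in bold, and $\bar\bw:=\bw/\norm{\bw}$. We write $\ba=(a_1,\dots,a_m)$, and $W$ is the matrix with rows $\bw_j^\top$. For a set $A$ of neurons, $\ba_A$ and $W_A$ keep only the entries and rows in $A$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Note that $F(\zero)=\frac12\E[\bv^\top\bx]_+^2$ is the loss of the zero predictor.

\textbf{Algorithms.} \emph{Gradient descent} is the iteration $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$. \emph{Stochastic gradient descent} (SGD) replaces $\nabla F$ by the gradient of the loss on one fresh sample from $\Dcal$. The derivative of the ReLU at $0$ is any fixed number in $[0,1]$.

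\textbf{Initialization.} We draw $\bw_j\sim\Ncal(\zero,\frac{\tau^2}{d}I)$ and $a_j\sim\Ncal(0,\nu^2)$, all independently. We call the following choices \emph{standard}:
\begin{itemize}
\item \textbf{Fan-in}: $\tau^2=1$ (LeCun \cite{LBOM98}) or $\tau^2=2$ (He \cite{HZRS15}), and $\nu^2=\tau^2/m$.
\item \textbf{Xavier} \cite{GB10}: $\tau^2=2d/(d+m)$ and $\nu^2=2/(m+1)$.
\item \textbf{Mean-field}: $\tau^2=s^2d/m$ and $\nu^2=s^2/m$, for any $s\in[e^{-d},1]$. The case $s=1$ is equivalent to training $\frac1m f_\theta$ with standard Gaussian entries in both layers.
\end{itemize}

\textbf{Scaling.} We use two consequences of homogeneity. Multiplying all inputs by $s>0$ multiplies $F$ by $s^2$, and affects the iterates as multiplying $\eta$ by $s^2$ does. Replacing $(\theta_0,\bv,\eta)$ by $(s\theta_0,s^2\bv,\eta/s^2)$ multiplies all iterates by $s$ and their losses by $s^4$.

\section{Assumptions on the Distribution are Necessary at Every Polynomial Width}\label{sec:main}

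\begin{theorem}\label{thm:main}
For every $k$ and every sufficiently large $d$, there are two pairs $(\Dcal,\bv)$, each with $\Dcal$ supported on the unit ball of $\reals^d$, $\norm{\bv}\le d^{32}$ and $F(\zero)\ge d^{-21}$, such that the following holds. Take any width $d\le m\le d^k$, any standard initialization, and any step size $\eta\le d^2/(1+m\tau^2)$. Then on one of the two pairs, with probability $1-O(d^{-1/2})$, gradient descent satisfies
\[
F(\theta_t)\ge 0.9\,F(\zero)\qquad\text{for all } t\le d^k~.
\]
For the Xavier and mean-field initializations, this holds on the second pair for all $t\ge0$, for all $d\le m\le e^{cd}$ where $c>0$ is universal, and also for SGD.
\end{theorem}

The theorem follows from Thms.~\ref{thm:large} and \ref{thm:small} below by rescaling, as shown in Appendix~\ref{app:main}. We did not optimize the exponents $32$ and $21$. What matters is that they do not depend on $k$. Thus the width and the number of steps needed for error $\epsilon$ cannot both be polynomial in $d$, $\norm{\bv}$ and $1/\epsilon$.

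The condition on $\eta$ is mild. On unit-norm inputs the Hessian at initialization can have an eigenvalue of order $m\tau^2/d$, so for $m\tau^2\ge1$ the usual stability condition is stricter. The factor $d^2$ can also be replaced by any fixed power of $d$, at the price of a smaller polynomial bound on $F(\zero)$.

The failure is not caused by the squared loss or by a lack of information in the gradients. Indeed, a network of width two succeeds once its weights are tied:

\begin{proposition}\label{prop:leaky}
Let $\Dcal$ be any distribution on the unit ball, let $T\ge4$ and $\alpha=T^{-1/2}$, and let $F(\bw)$ be the loss of the predictor $[\bw^\top\bx]_+-\alpha[-\bw^\top\bx]_+$. Then SGD over $\bw$ with $\eta=1$, from any $\bw_0$, satisfies
\[
\frac1T\sum_{t<T}\E F(\bw_t)\le\frac{\norm{\bw_0-\bv}^2+\norm{\bv}^2}{2\sqrt T}~.
\]
\end{proposition}

Here we take the derivative at the kink to be $1$. The proof, also in Appendix~\ref{app:main}, is a variant of the potential argument of \cite{KKKS,FCG20}.

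\section{With a Large Initialization, the Target Looks Linear}\label{sec:large}

A very wide network with a fan-in initialization is close to a kernel method, and it fits any polynomial number of well-separated points. A hard distribution for it must therefore be quite different from that of \cite{YS20}.

\begin{theorem}\label{thm:large}
For every integer $k\ge8$ and every sufficiently large $d$, there are a distribution $\Dcal$ on the unit ball and a unit vector $\bv$, with $F(\zero)\ge d^{-9}$, such that the following holds. Assume that
\[
d^8\le m\le d^k,\qquad \frac{d^3}{\sqrt m}\le\tau^2\le d^k,\qquad \nu\le\frac{2\tau}{\sqrt m},\qquad \eta\le\frac{1}{d^7m\tau^2}~.
\]
Then with probability $1-O(d^{-1/2})$, gradient descent satisfies $F(\theta_t)\ge0.9\,F(\zero)$ for all $t\le d^k$.
\end{theorem}

The construction starts from the identity $[u_1-u_2]_+=-u_2+r(\bu)$, where $r(\bu):=\max\{u_1,u_2\}$. A nonzero neuron is always correlated with a linear function. But once the linear term is subtracted, the remainder is negative exactly on an intersection of two halfspaces, and it can be made orthogonal to all low-degree polynomials:

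\begin{lemma}\label{lem:planar}
For every $\ell\ge1$ there is a finitely supported distribution $\mu$ on the unit disk such that $\E_\mu[r(\bu)P(\bu)]=0$ for every polynomial $P$ of degree at most $\ell$, and $\E_\mu[u_2^2]<\frac1{100}\E_\mu[r(\bu)^2]$.
\end{lemma}

We take inputs proportional to $(1,\rho\bxi,\delta\bu)$, where $\bu\sim\mu$, $\bxi$ is Gaussian noise, and $1\gg\rho\gg\delta$ are fixed inverse powers of $d$. The full proof is in Appendix~\ref{app:large}. It has four steps:
\begin{enumerate}
\item As long as a neuron has a substantial weight on $\bxi$, the noise smooths it into almost a polynomial in $\bu$, so it is almost uncorrelated with $r$. While this holds for all neurons, gradient descent effectively minimizes the loss $L$ with respect to a linear target.
\item Because of the constant coordinate, most neurons are active on all inputs or on none. The active ones can express the linear target. The remaining \emph{kinked} neurons are numerous, but they hold a small share of $\norm{\ba}^2$.
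\item The nonlinear parts of different kinked neurons are almost orthogonal at high degrees, so they cannot cancel. We deduce that the nonlinear part of the force on each neuron's noise weights is bounded by $L$, up to logarithmic factors. The trivial bound is $\sqrt L$.
\item This gain is decisive, because $\eta\sum_tL(\theta_t)$ is bounded independently of the number of steps. It is essentially paid for by the small share of $\norm{\ba}^2$ from step 2. So every neuron keeps its noise weights, and step 1 continues to apply.
\end{enumerate}

\section{With a Small Initialization, Every Neuron Misses the Same Input}\label{sec:small}

When the initialization is small relative to the target, the neurons outgrow their initial weights and the argument above does not apply. We use this movement against the network.

\begin{theorem}\label{thm:small}
There is a universal $c>0$ such that for every sufficiently large $d$, there are a distribution $\Dcal$ on $2d-3$ points of the unit ball and a unit vector $\bv$, with $F(\zero)\ge d^{-5}$, for which the following holds. Assume that
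\[
m\tau^2\le d^{-21},\qquad \tau\ge e^{-d^2},\qquad \eta\le d^{-45}~.
\]
Then with probability at least $1-O(1/d)-me^{-cd}-2me^{-c\tau^2/\nu^2}$, gradient descent satisfies $F(\theta_t)\ge0.9\,F(\zero)$ for all $t\ge0$. The same holds for SGD.
\end{theorem}

The distribution has many \emph{frequent} inputs with a common small label, and one \emph{rare} input with a large label. The loss is quadratic in the label while the initial gradient is linear in it. So the rare input can dominate the loss and still contribute little to the gradient. The proof, in Appendix~\ref{app:small}, follows three stages:
\begin{enumerate}
\item In high dimension, every neuron is active on many frequent inputs. They make its output weight positive and pull it in a common direction, which switches it off on the rare input.
\item The neurons grow together until the frequent inputs are almost fitted.
\item The remaining error on the frequent inputs decays geometrically. The total movement from then on is too small to switch any neuron back on.
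\end{enumerate}

\section{Cases That Remain Open}\label{sec:open}

By rescaling $\bv$, the thresholds on $\tau$ in Thms.~\ref{thm:large} and \ref{thm:small} can be shifted by any fixed power of $d$. Up to such factors, they cover $\tau\ge m^{-1/4}$ and $\tau\le m^{-1/2}$. We do not treat the scales strictly in between. Both theorems also need the output weights to be small relative to $\norm{\bw_j}$. For example, the neural tangent parameterization is covered when the output layer starts at zero, but not when it starts with standard Gaussian entries.

Thm.~\ref{thm:large} concerns gradient descent and not SGD. The gradient noise does not vanish in that construction, and it may move the neurons over long times. Whether SGD from a fan-in initialization can learn a single neuron under every distribution is an interesting question. We also do not consider bias terms, standardized inputs or deeper networks.

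\appendix

\section{Proofs from Sec.~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We may assume that $k\ge8$ is an integer. The first pair is that of Thm.~\ref{thm:large} with the inputs multiplied by $d^{-5}$, so $F(\zero)\ge d^{-19}$. Training on it is equivalent to training on the original pair with step size $\eta d^{-10}\le 1/(d^7m\tau^2)$. Hence Thm.~\ref{thm:large} applies to the fan-in initializations whenever $m\ge d^8$.

In all remaining cases, $m\tau^2\le2d^8$, and $\tau^2/\nu^2\ge d/2$ because $m\ge d$. The second pair is that of Thm.~\ref{thm:small} with $\bv$ multiplied by $d^{32}$ and the inputs by $d^{-40}$, so $F(\zero)\ge d^{64-80-5}=d^{-21}$. Training on it is equivalent to training on the original pair with $\tau,\nu$ multiplied by $d^{-16}$ and with step size $\eta d^{32-80}\le d^{-46}$. These values satisfy the assumptions of Thm.~\ref{thm:small}. With $c$ as in that theorem, the failure probability is $O(1/d)$ for all $m\le e^{cd/4}$.
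\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaky}]
Consider a step on the input $\bx$. Let $s=\bw_t^\top\bx$ and $z=\bv^\top\bx$, and let $e$ be the prediction minus the label.

If $s\ge0$ then $e(s-z)=e^2+s[-z]_+\ge e^2$. If $s<0$ then $e=\alpha s-[z]_+$ and
\[
e(s-z)=e^2+e\left((1-\alpha)s+[-z]_+\right).
\]
The last term is nonnegative for $z\ge0$. For $z<0$ it equals $\alpha((1-\alpha)s^2-|sz|)\ge-\alpha z^2/2$, since $\alpha\le1/2$.

The update is $-e\bx$ when $s\geq0$ and $-\alpha e\bx$ when $s<0$. In both cases,
\[
\norm{\bw_{t+1}-\bv}^2\le\norm{\bw_t-\bv}^2-\alpha e^2+\alpha^2\norm{\bv}^2~.
\]
Sum over $t<T$, take expectations and divide by $2\alpha T$.
\end{proof}

\section{Proofs from Sec.~\ref{sec:large}}\label{app:large}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
Let $\Omega=\{\bu:u_1u_2\ne0\}$, and let $s(\bu)$ be the sign of $r(\bu)$. We first show that no nonzero polynomial $P$ satisfies $sP\ge0$ on $\Omega$. Write such a polynomial as $P=u_1^iQ$ with $Q(0,\cdot)\not\equiv0$, and consider points $(0,t)$ with $Q(0,t)\ne0$. Near such a point with $t<0$, $s$ changes sign with $u_1$, so $i$ is odd. Near such a point with $t>0$, $s$ is constant, so $i$ is even. This is a contradiction.

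Let $M(\bu)$ be the vector of monomials of degree at most $\ell$. By the above and the separating hyperplane theorem, the origin lies in the convex hull of $\{s(\bu)M(\bu):\bu\in\Omega\}$. So there is a finitely supported distribution $\pi$ on $\Omega$ with $\E_\pi[sP]=0$ whenever $\deg P\le\ell$. Some point of its support has $u_1>0$. Otherwise $s$ is the sign of $u_2$ on the support, and $P=u_2$ gives a contradiction.

For $\lambda>0$ let $\bu^\lambda=(u_1,\lambda u_2)$, and note that $s(\bu^\lambda)=s(\bu)$. Let $\mu$ give $\bu^\lambda$ the mass $\pi(\bu)/(Z|r(\bu^\lambda)|)$, where $Z$ is the normalizing constant. Then $Z\,\E_\mu[rP]=\E_\pi[s(\bu)P(\bu^\lambda)]=0$. Also $Z\,\E_\mu[r^2]=\E_\pi|r(\bu^\lambda)|\ge\E_\pi[u_1]_+>0$. For small $\lambda$ we have $|r(\bu^\lambda)|\ge\lambda|u_2|$ on the support, so $Z\,\E_\mu[u_2^2]\le\lambda\E_\pi|u_2|$. Take $\lambda$ small enough, and then shrink the support into the unit disk.
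\end{proof}

\subsection{The Distribution and the Initialization}

In the rest of this appendix, $d$ is sufficiently large and constants may depend on $k$. Set
\[
n=d-3,\qquad \kappa=n^{-2},\qquad \rho=n^{-3},\qquad \delta=n^{-4},\qquad \epsilon=d^{-10k},\qquad \ell=12k~.
\]
Let $\bx=(1,\rho\bxi,\delta\bu)$, where $\bu\sim\mu$ is given by Lemma~\ref{lem:planar}, and $\bxi$ is an independent $\Ncal(\zero,I_n)$ vector conditioned on $\norm{\bxi}\le2\sqrt n$. Then $\norm{\bx}\le2$. The conditioning discards probability $e^{-\Omega(n)}$. By Cauchy--Schwarz, it therefore changes the expectation of any function with a polynomially bounded Gaussian second moment by $e^{-\Omega(n)}$.

The pair in Thm.~\ref{thm:large} consists of the law of $\bx/2$ and the vector $(0,\zero,1,-1)/\sqrt2$. By scaling, we may instead analyze the inputs $\bx$ and the target vector $Y\cdot(0,\zero,1,-1)$, with
\[
\tau=1,\qquad \nu\le\frac{2}{\sqrt m},\qquad \eta\le\frac1{mn^7},\qquad d^{-k-1}\le Y\le\frac{\sqrt m}{n^3}~.
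\]
The label is then $\bbeta^\top\bx+Y\delta\,r(\bu)$, where $\bbeta=(0,\zero,0,-Y)$. Define
\[
\psi=f_\theta-\bbeta^\top\bx,\qquad L(\theta)=\tfrac12\norm{\psi}^2,\qquad \bg=\E[\psi\,\bx],\qquad V(\bw)=\E\left[r(\bu)[\bw^\top\bx]_+\right],
\]
where $\norm{\psi}^2=\E[\psi^2]$. Since $\E[r(\bu)\bx]=\zero$, we have
\begin{equation}\label{eq:split}
F(\theta)=F_*+L(\theta)-Y\delta\sum_ja_jV(\bw_j),\qquad F_*:=\tfrac12Y^2\delta^2\,\E[r^2]~.
\end{equation}
Moreover, $F(\zero)=\frac12Y^2\delta^2(\E[r^2]+\E[u_2^2])$, so $F_*\ge0.99F(\zero)$. In the original scale, $F(\zero)=\Omega(\delta^2)\ge d^{-9}$.

Write $\bw_j=(b_j,\bp_j,\bq_j)$ according to the three blocks of $\bx$. Let $A$ be the set of neurons with $b_j>\kappa$ at initialization, and $K$ the set of those with $|b_j|\le\kappa$ at initialization.

\begin{lemma}\label{lem:init}
With probability $1-O(d^{-1/2})$, the following hold at initialization:
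\begin{enumerate}
\item $\norm{\ba}\le3$, $\norm{\ba_K}^2\le1/n$ and $\norm{W_A^\top\ba_A}\le n$.
\item $0.9\le\norm{\bp_j}\le\norm{\bw_j}\le1.1$ and $|\bp_j^\top\bp_l|\le n^{-1/4}$ for all $j\ne l$.
\item $W_A^\top W_A\succeq\frac{m}{8d}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\norm{\ba}$ and item 2 follow from Gaussian concentration and a union bound, since $m\le d^k$. The rest of item 1 follows from Markov's inequality, because $\E\norm{\ba_K}^2\le4\kappa\sqrt d$ and $\E\norm{W_A^\top\ba_A}^2\le4$. For item 3, $\E[W_A^\top W_A]$ is diagonal with entries $(\frac12-o(1))\frac md$. The expected squared Frobenius distance of $W_A^\top W_A$ from its mean is at most $m\E\norm{\bw_1}^4\le3m$. So this distance exceeds $\frac m{4d}$ with probability $O(d^2/m)$.
\end{proof}

Fix such an initialization. Let $\Gcal$ be the set of $\theta$ for which:
\begin{itemize}
\item[(G1)] $\norm{\ba}\le4$.
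\item[(G2)] For every $j$, $(\bp_j,\bq_j)$ is within $n^{-1/4}$ of its initial value, and $b_j$ is within $1/\rho$ of its initial value.
\item[(G3)] For every $j\notin K$, $\bw_j$ is within $\kappa/2$ of its initial value.
\end{itemize}
We record some consequences. On $\Gcal$ we have $0.8\le\norm{\bp_j}\le1.2$, $\norm{\bq_j}\le1.2$, and $|\bar\bp_j^\top\bar\bp_l|\le6n^{-1/4}$ for $j\ne l$. Since $|f_\theta|\le2\norm{\ba}\norm{W}_F$ and $\norm{\nabla_\theta f_\theta}\le2\norm{\theta}$, we also have
\begin{equation}\label{eq:crude}
\norm{\theta}=O(\sqrt m\,n^3),\qquad \sup|\psi|=O(\sqrt m\,n^3),\qquad \norm{\nabla L}=O(\sqrt m\,n^3)\norm{\psi}~.
\end{equation}
On the support, $|\rho\,\bp_j^\top\bxi+\delta\,\bq_j^\top\bu|<\kappa/2$. Hence the neurons in $A$ are active on all inputs, and the neurons outside $A\cup K$ are inactive on all inputs and have zero gradient. Using $\E[r(\bu)\bx]=\zero$ again,
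\begin{equation}\label{eq:linear}
\nabla_{\ba_A}F=\nabla_{\ba_A}L=W_A\bg,\qquad \nabla_{W_A}F=\ba_A\bg^\top~.
\end{equation}
The smallest singular value of $W_A$ is at least $\sqrt{m/(8d)}-\sqrt m\,\kappa/2\ge\sqrt{m/(16n)}$. Therefore
\begin{equation}\label{eq:g}
\norm{\bg}\le4\sqrt{n/m}\;\norm{\nabla L}~.
\end{equation}
Finally, we write
\[
\bw_j^\top\bx=\rho\norm{\bp_j}\left(z_j+\bar\bp_j^\top\bxi\right),\qquad z_j=z_j(\bu):=\frac{b_j+\delta\,\bq_j^\top\bu}{\rho\norm{\bp_j}}~.
\]
The function $z_j$ is affine, and on $\Gcal$ it satisfies $|z_j(\bu)-z_j(\zero)|\le2/n$ on the unit disk.

\subsection{Three Estimates}

The first estimate says that the nonlinear part of the target is invisible on $\Gcal$.

\begin{lemma}\label{lem:invisible}
For $\theta\in\Gcal$, we have $|F(\theta)-F_*-L(\theta)|\le\epsilon$ and $\norm{\nabla F(\theta)-\nabla L(\theta)}\le\epsilon$.
\end{lemma}

\begin{proof}
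We have $\nabla V(\bw_j)=\E[r(\bu)\ind(\bw_j^\top\bx>0)\bx]$. For fixed $\bu$ and an unconditioned Gaussian $\bxi$,
\[
\E_{\bxi}\left[\ind(\bw_j^\top\bx>0)\bx\right]=\left(\Phi(z_j),~\rho\,\varphi(z_j)\bar\bp_j,~\delta\,\Phi(z_j)\bu\right).
\]
Replace $\Phi$ and $\varphi$ by their Taylor polynomials of degree $\ell-1$ at $z_j(\zero)$. Their $\ell$-th derivatives are bounded on $\reals$, so the error is $O(n^{-\ell})$. The result is a polynomial of degree at most $\ell$ in $\bu$, which is orthogonal to $r$. Hence $\norm{\nabla V(\bw_j)}=O(n^{-\ell})$, and $|V(\bw_j)|=|\bw_j^\top\nabla V(\bw_j)|=O(n^{3-\ell})$. So the last term of $F$ in Eq.~(\ref{eq:split}) and its gradient are $O(Y\sqrt m\,n^{3-\ell})=O(mn^{-\ell})\le\epsilon$.
\end{proof}

The second estimate is the key one. It bounds the nonlinear part of the force on each neuron by the \emph{square} of $\norm{\psi}$.

\begin{lemma}\label{lem:force}
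Let $\theta\in\Gcal$ and $B=(\log n)^3\norm{\psi}^2+\epsilon$. For every $j$,
\[
\nabla_{\bw_j}L=a_j\ind(b_j>0)\,\bg+\mathbf{N}_j~,
\]
where the first coordinate of $\mathbf{N}_j$ has absolute value at most $B/\rho$, and the vector of its other coordinates has norm at most $B$.
\end{lemma}

\begin{proof}
Let $\chi_j=\ind(\bw_j^\top\bx>0)-\ind(b_j>0)$, so that $\mathbf{N}_j=a_j\E[\psi\chi_j\bx]$. We first prove that
\begin{equation}\label{eq:nocancel}
\rho^2\sum_ja_j^2\,\E[\chi_j^2]\le O(\log^3n)\norm{\psi}^2+n^{-\omega(1)}~.
\end{equation}
It suffices to prove this for each fixed $\bu$, with an unconditioned Gaussian $\bxi$. Then $\bbeta^\top\bx$ is a constant.

Let $Z\sim\Ncal(0,1)$, and expand $[z+Z]_+=\sum_ic_i(z)H_i(Z)$ in the orthonormal Hermite polynomials. Recall that $\E[H_i(\bar\bp_j^\top\bxi)H_{i'}(\bar\bp_l^\top\bxi)]=\ind(i=i')(\bar\bp_j^\top\bar\bp_l)^i$. For $i\ge5k$, the $m\times m$ matrix with entries $(\bar\bp_j^\top\bar\bp_l)^i$ has unit diagonal, and its absolute off-diagonal row sums are at most $m(6n^{-1/4})^i\le\frac12$. So its eigenvalues are at least $\frac12$. Summing the components of $\psi$ of degree $i\ge5k$ gives
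\begin{equation}\label{eq:hermite}
\E_{\bxi}[\psi^2]\ge\frac{\rho^2}{4}\sum_ja_j^2\,J(z_j),\qquad J(z):=\sum_{i\ge5k}c_i(z)^2=\min_{\deg P<5k}\E\left([z+Z]_+-P(Z)\right)^2.
\end{equation}
To bound $J(z)$ from below, restrict to $|z+Z|\le h:=1/(1+|z|)$. There the density of $Z$ is at least $e^{-3/2}\varphi(z)$. The ReLU is at a positive distance in $L^2[-1,1]$ from the polynomials of degree less than $5k$. Rescaling the interval gives $J(z)=\Omega(h^3\varphi(z))$.

On the other hand, $\E_{\bxi}[\chi_j^2]=O(\varphi(z_j))$. This is trivial if $|z_j|\le1$. If $|z_j|>1$, then $z_j$ has the sign of $b_j$, so $\E_{\bxi}[\chi_j^2]=\Phi(-|z_j|)\le\varphi(z_j)$. Considering separately $|z_j|\le\log n$ and $|z_j|>\log n$, we get
\[
\E_{\bxi}[\chi_j^2]\le O(\log^3n)\,J(z_j)+n^{-\omega(1)}~.
\]
Together with Eq.~(\ref{eq:hermite}), this proves Eq.~(\ref{eq:nocancel}).

By Cauchy--Schwarz, the first coordinate of $\mathbf{N}_j$ is at most $|a_j|\norm{\psi}\sqrt{\E[\chi_j^2]}$ in absolute value. Now let $\mathbf{y}$ be a unit vector with first coordinate zero. Then $|\mathbf{y}^\top\bx|\le\rho\log n$ except with probability $n^{-\omega(1)}$, and $|\mathbf{y}^\top\bx|\le2$ always. So
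\[
|\mathbf{y}^\top\mathbf{N}_j|\le|a_j|\norm{\psi}\left(\rho\log n\sqrt{\E[\chi_j^2]}+n^{-\omega(1)}\right).
\]
Both claims now follow from Eq.~(\ref{eq:nocancel}), since $\norm{\psi}$ is polynomially bounded.
\end{proof}

The third estimate says that a gradient step on $F$ essentially decreases $L$.

\begin{lemma}\label{lem:descent}
If $\theta\in\Gcal$ and $\theta'=\theta-\eta\nabla F(\theta)$, then $L(\theta')\le L(\theta)-\frac\eta2\norm{\nabla L(\theta)}^2+\frac\eta2\epsilon^2$.
\end{lemma}

\begin{proof}
Let $\Delta=\theta'-\theta$ and $\Delta_j=\norm{\bw_j'-\bw_j}$. By Eq.~(\ref{eq:crude}) and Lemma~\ref{lem:invisible}, $\norm{\Delta}\le1$. The remainder $\mathcal{R}=f_{\theta'}-f_\theta-\Delta^\top\nabla_\theta f_\theta$ satisfies
\[
|\mathcal{R}|\le2\norm{\Delta}^2+\sum_j2|a_j|\Delta_j\,\ind(|\bw_j^\top\bx|\le2\Delta_j)~.
\]
The density of $\bw_j^\top\bx$ is $O(1/\rho)$, so $\E|\mathcal{R}|=O(n^3)\norm{\Delta}^2$. Also $|f_{\theta'}-f_\theta|=O(\sqrt m\,n^3)\norm{\Delta}$. Hence
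\[
L(\theta')-L(\theta)-\Delta^\top\nabla L(\theta)=\E[\psi\mathcal{R}]+\tfrac12\norm{f_{\theta'}-f_\theta}^2\le O(mn^6)\norm{\Delta}^2\le\frac{\norm{\Delta}^2}{2\eta}~.
\]
Finally, $\Delta^\top\nabla L+\frac1{2\eta}\norm{\Delta}^2=-\frac\eta2\norm{\nabla L}^2+\frac\eta2\norm{\nabla F-\nabla L}^2$, and Lemma~\ref{lem:invisible} applies.
\end{proof}

\subsection{The Trajectory}

\begin{proof}[Proof of Thm.~\ref{thm:large}]
We show by induction that $\theta_T\in\Gcal$ for all $T\le d^k$. This suffices, because $\epsilon=o(F_*)$, so Lemma~\ref{lem:invisible} gives $F(\theta_T)\ge F_*-\epsilon\ge0.9F(\zero)$.

Clearly $\theta_0\in\Gcal$. Assume that $\theta_0,\dots,\theta_{T-1}\in\Gcal$. Using a subscript $t$ for quantities evaluated at $\theta_t$, define
\[
S=\epsilon+\eta\sum_{t<T}\norm{\psi_t}^2,\qquad \Gamma=\eta\sum_{t<T}\norm{\bg_t}~.
\]

\emph{Bounding $\Gamma$ by $S$.} Multiply the inequality of Lemma~\ref{lem:descent} at time $t$ by $2\eta(t+1)$ and sum. Since $\sum_{t<T}(t+1)(L_t-L_{t+1})\le\sum_{t<T}L_t$, we get
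\[
\sum_{t<T}(t+1)\,\eta^2\norm{\nabla L_t}^2\le2\eta\sum_{t<T}L_t+T^2\eta^2\epsilon^2\le S~.
\]
By Eq.~(\ref{eq:g}) and Cauchy--Schwarz,
\begin{equation}\label{eq:Gamma}
\Gamma^2\le\frac{16n}{m}(1+\log T)\,S\le\frac{n^2}{m}\,S~.
\end{equation}

\emph{Bounding $S$ by $\Gamma$.} The network is linear in $\ba$, so $\ba^\top\nabla_\ba L=\E[\psi f_\theta]=\norm{\psi}^2+\bbeta^\top\bg$. By Eq.~(\ref{eq:crude}), $2\eta\norm{\nabla_\ba L}^2\le\norm{\psi}^2$. Together with Lemma~\ref{lem:invisible}, these give
\[
\norm{\ba_{t+1}}^2\le\norm{\ba_t}^2-\eta\norm{\psi_t}^2+2\eta Y\norm{\bg_t}+\epsilon~.
\]
Summing over $t<T$,
\begin{equation}\label{eq:energy}
S+\norm{\ba_T}^2\le\norm{\ba_0}^2+2Y\Gamma+2T\epsilon~.
\end{equation}
We next bound how much $\norm{\ba}^2$ can decrease. The neurons outside $A\cup K$ do not move, and those in $K$ contribute at most $\norm{\ba_{K,0}}^2\le1/n$. By Eq.~(\ref{eq:linear}), $\norm{W_{A,t}-W_{A,0}}_F\le4\Gamma$ for $t\le T$, and so $\norm{W_{A,t}^\top\ba_{A,0}}\le n+12\Gamma$. Hence
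\[
\norm{\ba_{A,0}}^2-\norm{\ba_{A,T}}^2\le2\ba_{A,0}^\top(\ba_{A,0}-\ba_{A,T})=2\eta\sum_{t<T}\ba_{A,0}^\top W_{A,t}\,\bg_t\le2(n+12\Gamma)\Gamma~.
\]
Substitute these bounds into Eq.~(\ref{eq:energy}), and use Eq.~(\ref{eq:Gamma}), $m\ge n^8$ and $Y\le\sqrt m/n^3$:
\[
S\le\frac1n+2(n+Y)\Gamma+24\Gamma^2+2T\epsilon\le\frac1n+\frac{4\sqrt S}{n^2}+\frac{24S}{n^6}+2T\epsilon~.
\]
It follows that $S\le2/n$. By Eq.~(\ref{eq:Gamma}), $\Gamma\le n^{-3}$ and $Y\Gamma\le n^{-2}$.

\emph{Closing the induction.} Eq.~(\ref{eq:energy}) gives $\norm{\ba_T}^2\le9+o(1)$, which proves (G1). For $j\notin K$, $\bw_j$ has moved by at most $4\Gamma\le\kappa/2$, which proves (G3). By Lemmas~\ref{lem:invisible} and \ref{lem:force}, every $(\bp_j,\bq_j)$ has moved by at most
\[
4\Gamma+(\log n)^3S+2T\epsilon\le n^{-1/4}~,
\]
and every $b_j$ by at most $1/\rho$ times this amount. This proves (G2), so $\theta_T\in\Gcal$.
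\end{proof}

\section{Proofs from Sec.~\ref{sec:small}}\label{app:small}

In this appendix, $d$ is sufficiently large and all constants are universal. Let $n=d-2$, and index the coordinates by $0,1,\dots,n,*$. With probability $p=n^{-3}$, the input is the rare point $\bx^\dagger=\be_*-\be_0$. Otherwise it is a uniformly random frequent point
\[
\bz\in\{2\be_0\pm\sqrt n\,\be_i:~1\le i\le n\}~.
\]
The target vector is $\bv=\be_0+(n^2+1)\be_*$. The frequent points have label $2$ and the rare point has label $n^2$, so $F(\zero)=2(1-p)+n/2$. If $|f_\theta(\bx^\dagger)|\le1$, then $F(\theta)\ge\frac p2(n^2-1)^2\ge0.9F(\zero)$. It therefore suffices to show that $|f_{\theta_t}(\bx^\dagger)|\le1$ for all $t$.

The pair in Thm.~\ref{thm:small} is obtained by dividing the inputs by $\sqrt{n+4}$ and normalizing $\bv$, which gives $F(\zero)\ge d^{-5}$. By scaling, we may analyze the unnormalized pair under the assumptions
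\[
m\tau^2\le n^{-18},\qquad \tau\ge e^{-d^2},\qquad \eta\le n^{-45}~.
\]

\subsection{The Motion of One Neuron}

For a neuron $(a,\bw)$, let $b=\bw^\top\be_0$, $R=\norm{(a,\bw)}$ and $h(\bw)=\E_\bz[\bw^\top\bz]_+$. On the coordinates $0,\dots,n$ we have $\Sigma:=\E[\bz\bz^\top]=\mathrm{diag}(4,1,\dots,1)$. In particular, $h$ is $2$-Lipschitz.

Let $\epsilon=n^{-3/4}$. We call a move $(a,\bw)\to(a^+,\bw^+)$ an \emph{ascent step of length} $\lambda\in(0,1/n]$ if
\[
|a^+-a-\lambda h(\bw)|\le\lambda\epsilon R,\qquad \norm{\bw^+-\bw-\lambda a\mathbf{H}}\le\lambda\epsilon R~.
\]
Here $\mathbf{H}=\E_\bz[s(\bz)\bz]$, for some function $s$ with values in $[0,1]$ such that $s(\bz)=1$ whenever $\bw^\top\bz\ge\epsilon R$. Note that $\norm{\mathbf{H}}\le2$, $H_0=2\E[s(\bz)]$, $H_*=0$, and $|H_i|\le1/(2\sqrt n)$ for $1\le i\le n$.

\begin{lemma}\label{lem:neuron}
There are constants $c_0\in(0,0.05]$ and $c>0$ with the following property. Suppose that a neuron starts with $|a|,|b|\le c_0\tau$, $\norm{\bw}\le2\tau$ and $h(\bw)\ge\tau/4$, and makes ascent steps of total length $\Lambda$. Then $R\le3\tau e^{3\Lambda}$. If $\Lambda\ge\log n$, then the neuron is \emph{aligned}, meaning that
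\[
a,b\ge cR,\qquad \sqrt n\max_{1\le i\le n}|w_i|\le b,\qquad |w_*|\le b/2~.
\]
In that case $b\ge\tau$, and a further ascent step of length $\lambda$ gives $b^+\ge(1+c\lambda)b$.
\end{lemma}

\begin{proof}
By homogeneity, take $\tau=1$. A step moves the neuron by at most $3\lambda R$. So $R\le3e^{3\Lambda}$, and the total displacement is at most $3(e^{3\Lambda}-1)$.

\emph{First, $a$ and $b$ become positive.} Consider the steps until $\Lambda$ first reaches $\Lambda_0=1/200$. The displacement is then below $0.05$, so $R\le4$ and $h(\bw)-\epsilon R\ge1/8$. By Cauchy--Schwarz,
\[
h(\bw)\le\epsilon R+8\sqrt{\Pr(\bw^\top\bz\ge\epsilon R)}~,
\]
and hence $c_1:=2^{-11}\le H_0\le2$. Thus $a\ge\Lambda/8-c_0$ throughout these steps, and $b^+-b\ge\lambda(c_1\Lambda/8-2c_0-4\epsilon)$. At their end, $b\ge c_1\Lambda_0^2/16-2c_0-o(1)$. For $c_0$ small enough, both $a$ and $b$ are then at least a constant $c_2\in(0,1)$.

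\emph{Next, they stay comparable.} Let $M=4/c_2\ge4$. We claim that from now on,
\begin{equation}\label{eq:cone}
\norm{\bw}\le Mb,\qquad a\le Mb,\qquad b\le Ma~.
\end{equation}
This holds at the current time. Whenever it holds, $R\le2M^2\min\{a,b\}$, so $\sqrt n\,\epsilon R=o(\min\{a,b\})$. For each $i$, one of the points $2\be_0\pm\sqrt n\,\be_i$ has $\bw^\top\bz\ge2b\ge\epsilon R$, so $H_0\ge1$. Also $2b\le h(\bw)\le2Mb$, where the lower bound is Jensen's inequality. Therefore
\[
b^+-b\ge0.9\lambda a,\qquad \norm{\bw^+-\bw}\le2.1\lambda a,\qquad 1.9\lambda b\le a^+-a\le2.1\lambda Mb~.
\]
These bounds preserve each inequality in Eq.~(\ref{eq:cone}):
\begin{itemize}
\item $\norm{\bw}-Mb$ does not increase, since $2.1\le0.9M$.
\item $a-Mb$ does not increase if $a\ge3b$. Otherwise it is at most $-b$, and it increases by $o(b)$.
\item $b-Ma$ does not increase if $b\ge a$. Otherwise it is at most $-3a$, and it increases by $o(a)$.
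\end{itemize}

\emph{Finally, $b$ dominates the other coordinates.} Each of these steps multiplies $\min\{a,b\}$ by at least $1+0.9\lambda\ge e^{0.8\lambda}$. So $b\ge10\sqrt n$ once $\Lambda\ge\log n$. Each step also satisfies
\[
\sqrt n\,|w_i^+-w_i|\le0.51\lambda a\le0.6(b^+-b),\qquad |w_*^+-w_*|\le0.1(b^+-b)~.
\]
Hence $\sqrt n|w_i|\le4\sqrt n+0.6b$ and $|w_*|\le4+0.1b$. All claims follow with $c=1/(2M^2)$.
\end{proof}

An aligned neuron has $\bw^\top\bz\ge b$ on every frequent point, and $\bw^\top\bx^\dagger\le-b/2$. Since $b\ge cR$, these signs are unchanged if the neuron moves by at most $R/n$.

\subsection{The Trajectory}

\begin{proof}[Proof of Thm.~\ref{thm:small}]
We have $h(\bw)\ge\frac1{2\sqrt n}\sum_{i=1}^n|w_i|-|b|$. At initialization, the first term has mean $(1/\sqrt{2\pi}-o(1))\tau>0.39\tau$. By Gaussian concentration, all neurons satisfy the initial conditions of Lemma~\ref{lem:neuron}, except with probability $me^{-\Omega(d)}+2me^{-\Omega(\tau^2/\nu^2)}$. Assume that they do.

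\emph{Blocks.} To treat both algorithms together, divide time into blocks of $N=\lceil n^{-15}/\eta\rceil\ge n^{30}$ steps. Let $\bar\eta=N\eta\in[n^{-15},2n^{-15}]$. A block of SGD is \emph{balanced} if the frequency of each input in it is within a factor $1\pm n^{-12}$ of its probability. By Chernoff's bound, a block is unbalanced with probability at most $e^{-n^2}$. Every block of gradient descent counts as balanced.

Consider a balanced block that starts with $\norm{\theta}=O(1)$, and let $\varrho(\bx)=[\bv^\top\bx]_+-f_\theta(\bx)$ be the residual at its start. While $\norm{\theta}=O(1)$, the residual times the input norm is $O(n^2)$ at every input. So within the block each neuron moves by $O(n^{-13})R$, and each residual changes by $O(n^{-12})$. Let $s(\bx)$ be the average of the neuron's ReLU derivative at $\bx$, over the steps of the block that use $\bx$. The total effect of the block on the neuron is then
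\begin{equation}\label{eq:block}
\begin{aligned}
a^+&=a+\bar\eta\,\E_\bx\left[\varrho(\bx)[\bw^\top\bx]_+\right]+O(n^{-10}\bar\eta R),\\
\bw^+&=\bw+\bar\eta\,a\,\E_\bx\left[\varrho(\bx)s(\bx)\bx\right]+O(n^{-10}\bar\eta R),
\end{aligned}
\end{equation}
and $s(\bz)=1$ whenever $\bw^\top\bz\ge\epsilon R$. We will see that with balanced blocks, the first two stages below last $O(n^{20})$ blocks. So except with probability $e^{-n}$, they finish before any unbalanced block occurs.

\emph{Stage 1: alignment.} Suppose that $\norm{\theta}\le4n^{-6}$ at the start of a block. Then $\varrho(\bz)=2+O(n^{-11})$ on the frequent points. The rare point contributes $O(\bar\eta\,pn^2R)=O(\bar\eta R/n)$ to Eq.~(\ref{eq:block}). So the block is an ascent step of length $2\bar\eta$ for every neuron.

We continue until the total length $\Lambda$ first reaches $\log n$. Up to then, Lemma~\ref{lem:neuron} gives $\norm{\theta}^2\le9m\tau^2e^{6\Lambda}\le10n^{-12}$, so the assumed bound holds by induction. This stage lasts $O(n^{15}\log n)$ blocks, and $|f_\theta(\bx^\dagger)|\le1$ throughout. At its end all neurons are aligned.

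\emph{Stage 2: growth.} While all neurons are aligned, $f_\theta(\bx^\dagger)=0$ and the rare point contributes no gradient. The coordinate $*$ then stays fixed, and we omit it in the rest of the proof. On the frequent points, $f_\theta(\bz)=\bbeta^\top\bz$ with $\bbeta=W^\top\ba$. Let $\bb$ be column $0$ of $W$, and let $U$ consist of columns $1,\dots,n$. The residuals at the frequent points are
\[
\varrho_0\mp\sqrt n\,(U^\top\ba)_i,\qquad\text{where }\varrho_0:=2(1-\ba^\top\bb)\le2~.
\]
This stage lasts as long as $\varrho_0\ge n^{-3}$ at the start of a block. We show by induction over blocks that all neurons remain aligned and $\norm{U}_F\le5n^{-6}$.

Suppose this holds at the start of a block of the stage. Alignment gives $c^2\norm{\theta}^2\le\ba^\top\bb\le1$, so $\norm{\theta}=O(1)$. The residuals at the frequent points therefore equal $\varrho_0(1+O(n^{-5/2}))$. By Eq.~(\ref{eq:block}), the block is an ascent step of length $\lambda=\bar\eta\varrho_0$ for every neuron, so alignment persists. No activation changes within the block. Thus Eq.~(\ref{eq:block}) and $\bar\eta\le n^3\lambda$ also give
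\[
\left\|U^+-\left(I-(1-p)\bar\eta\,\ba\ba^\top\right)U\right\|_F=O(n^{-7}\lambda\norm{\theta})~.
\]
The matrix multiplying $U$ has operator norm at most $1$. By Lemma~\ref{lem:neuron}, $\lambda\norm{\theta}\le c^{-2}(\norm{\bb^+}-\norm{\bb})$, so the sum of $\lambda\norm{\theta}$ over the blocks of this stage so far is $O(1)$. Hence $\norm{U^+}_F\le4n^{-6}+O(n^{-7})\le5n^{-6}$, which completes the induction.

Each block multiplies $\norm{\bb}$ by at least $1+cn^{-18}$, and $e^{-d^2}\le\norm{\bb}\le O(1)$. So the stage lasts $O(n^{20})$ blocks. A block changes $\varrho_0$ by $O(n^{-12})$, so at the end $0<\varrho_0<n^{-3}$. At that time, $\Delta:=\bbeta-\be_0$ satisfies $\norm{\Delta}\le n^{-3}$.

\emph{Stage 3: convergence.} Condition on the history so far, and count single steps from the end of Stage 2. Let $R_j$ be the norm of neuron $j$ at that time. Let $T\le\infty$ be the first step at which some neuron $j$ is farther than $R_j/n$ from its position at that time. We will show that $T=\infty$.

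Before step $T$, every neuron is active on all frequent points and inactive on the rare point. Also $\norm{\theta}=O(1)$ and $\ba^\top\bb\ge1/2$, so $\norm{\ba}=\Omega(1)$. A step has the form
\[
a_j^+=a_j+\eta\,\bw_j^\top\mathbf{G},\qquad \bw_j^+=\bw_j+\eta\,a_j\mathbf{G}~.
\]
For SGD, $\mathbf{G}=-(\Delta^\top\bz)\bz$ if the frequent point $\bz$ is drawn, and $\mathbf{G}=\zero$ if the rare point is drawn. For gradient descent, $\mathbf{G}$ is the expectation of this vector, which is $-(1-p)\Sigma\Delta$. In both cases $\norm{\mathbf{G}}\le(n+4)\norm{\Delta}$, and
\[
\Delta^+=\Delta+\eta\left(\norm{\ba}^2I+W^\top W\right)\mathbf{G}+\eta^2(\bbeta^\top\mathbf{G})\mathbf{G}~.
\]
The eigenvalues of $\norm{\ba}^2I+W^\top W$ lie between two positive constants. So $Q=\Delta^\top\Sigma\Delta$ satisfies, conditionally on the past,
\[
\E[Q^+]\le Q-\Omega(\eta)\,Q+O(\eta^2n^2)\,Q\le(1-c'\eta)\,Q
\]
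for a constant $c'>0$. Hence $\E[Q_t\ind(t<T)]\le4n^{-6}(1-c'\eta)^t$. Since $\norm{\Delta}\le\sqrt Q$, Jensen's inequality gives
\[
\E\sum_{t<T}\eta\norm{\mathbf{G}_t}\le(n+4)\cdot2n^{-3}\sum_{t\ge0}\eta(1-c'\eta)^{t/2}=O(n^{-2})~.
\]
By Markov's inequality, $\sum_{t<T}\eta\norm{\mathbf{G}_t}\le1/(2n)$ with probability $1-O(1/n)$. A step moves each neuron by at most $\eta\norm{\mathbf{G}_t}$ times its current norm. So on this event, neuron $j$ moves by at most $(e^{1/(2n)}-1)R_j<R_j/n$ up to and including time $T$. This forces $T=\infty$. Hence $f_{\theta_t}(\bx^\dagger)=0$ at all times after Stage 1, which proves the theorem.
\end{proof}

\end{document}
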